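\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip,float,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\qf}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Reinforcement Learning in Zero-Sum
Linear-Quadratic Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Wang's convergence theorem
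(arXiv:2602.08075) for a nested policy iteration and three reinforcement
learning versions of it. The hypotheses are the original ones: the minimizer
has a positive definite control weight and an admissible feedback, the system
is stochastically detectable, and the sampled moments satisfy rank conditions.
Moments are exact and inner loops are run to their limits. The iterates then
increase to the unique stabilizing solution of the game-theoretic algebraic
Riccati equation. One elementary Lyapunov test shows that all policies are
stabilizing. Applied to two coupled copies of the state equation, it also shows
that the limit is stabilizing. No existence theory for Riccati equations is
used. We correct some misprints in the original formulation, and a scalar
example shows that correction is necessary.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) for linear-quadratic control usually combines a
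policy iteration for a Riccati equation \cite{Kleinman} with a regression that
performs each step from observed trajectories \cite{Jiang,Li}. In a zero-sum
linear-quadratic stochastic differential game, the equation to be solved is the
game-theoretic algebraic Riccati equation (GTARE), whose stabilizing solution
yields a closed-loop saddle point \cite{SYZ}. Its quadratic term is indefinite,
so the monotonicity argument for a single player does not apply directly.

Lanzon, Feng, Anderson and Rotkowitz \cite{Lanzon} reduced the deterministic
GTARE to a sequence of sign-definite Riccati equations. Feng and Anderson
\cite{Feng} allowed state-dependent noise, and Dragan and Ivanov \cite{DI}
allowed control-dependent noise. Sun and Jia \cite{SunJia} gave a model-free
algorithm for noise that depends on the state and on one control. Wang
\cite{WangNested} extended the recursion to noise that depends on both controls,
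and later to mean-field games \cite{WangMF}. For games with several players,
Handwerker et al.\ \cite{Handwerker} analyze the local convergence of policy
iteration.

Our subject is Theorem 4.2 of Wang \cite{WangRL}. It asserts the convergence of
a nested iteration, and of its on-policy, off-policy and model-free versions,
when both controls enter the noise. The proof there treats the three regressions
separately and handles the inner loop by constructing block output injections.
For the outer loop it quotes the main theorem of \cite{WangNested}. That theorem
rests in turn on increment identities for the Riccati operator, a detectability
theorem from \cite{DMS}, an existence theorem for maximal solutions of
sign-definite Riccati equations, and a two-way comparison lemma.

We prove the whole theorem, including the part quoted from \cite{WangNested},
from It\^o's formula and linear algebra. We keep the original hypotheses, which
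are (H1) and (H2) below and the rank conditions. Moments and inner limits are
exact, and the misprints listed in Remark~\ref{rem:reading} are corrected. There
are three simplifications.
\begin{itemize}
\item A single implication, \eqref{eq:step}, gives the stability of the first,
the intermediate and the limiting policies of each inner loop. It also gives
the monotonicity of both loops and their bounds. It is checked by looking at the
kernel of a sum of squares.
\item The outer limit is shown to be stabilizing by splitting its closed-loop
state into two parts and writing down a Lyapunov function for the pair
(Lemma~\ref{lem:split}).
\item The three regressions are one identity between quadratic forms, restricted
to three subspaces. One dimension count handles all of them
(Lemma~\ref{lem:data}).
\end{itemize}

Several of the underlying ideas are classical. The inner loop is Kleinman's
iteration \cite{Kleinman}, and the outer loop is a strategy iteration in the
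sense of Hoffman and Karp \cite{HK}. Like Sun and Jia \cite{SunJia}, we argue
with value matrices instead of their increments. The upper bound for the
iterates is the one in \cite{WangNested}, and carrying detectability from one
outer step to the next goes back to \cite{Lanzon}. Our stability test is a
variant of the Lyapunov theorem under detectability
\cite[Theorem 4.1.7]{DMS}, proved by Finsler's argument \cite{Finsler}. The
splitting is an algebraic form of a device from $H_\infty$ theory, in which the
worst-case disturbance is fed to a controller known to be admissible; compare
\cite{GL}. The use of a rank condition to identify a quadratic form follows
\cite{Jiang}.

Section~\ref{sec:prelim} sets up the game, and Section~\ref{sec:RL} states the
four algorithms. Section~\ref{sec:conv} proves the theorem.
Section~\ref{sec:example} contains the scalar example.

\section{Preliminary}\label{sec:prelim}

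\subsection{Notation}

\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, with
the semidefinite order $\preceq$.
\item For a symmetric matrix $M$ and a vector or matrix $Y$, we write
$M\qf{Y}=Y^\top MY$.
\item We put $m=m_1+m_2$. A vector or matrix with $m$ rows is split as
$F=(F_1;F_2)$, where $F_i$ has $m_i$ rows. A matrix $R\in\mathbb S^m$ has blocks
$R_{ij}$ and Schur complement $R^\sharp=R_{11}-R_{12}R_{22}^{-1}R_{21}$.
\end{itemize}

\subsection{Zero-Sum Linear-Quadratic Stochastic Differential Games in Infinite Horizons}

Let $w_1,\dots,w_r$ be independent standard Brownian motions. The state
$X\in\mathbb R^n$ and the control $u=(u_1;u_2)\in\mathbb R^m$ satisfy
\begin{equation}\label{eq:sde}
dX=(AX+Bu)\,dt+\sum_{l=1}^r(C_lX+D_lu)\,dw_l,
\end{equation}
where $B=[B_1\ B_2]$ and $D_l=[D_{l,1}\ D_{l,2}]$. Player 1 maximizes and
Player 2 minimizes
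\[
\E\int_0^\infty\bigl(Q\qf{X}+2u^\top SX+R\qf{u}\bigr)\,dt .
\]
Here $Q\in\mathbb S^n$, $S\in\mathbb R^{m\times n}$, and $R\in\mathbb S^m$ is
invertible, as in \cite{WangRL}.

\begin{definition}
A \emph{system} $(A_0,\dots,A_r)$ is the equation
$dX=A_0X\,dt+\sum_{l=1}^rA_lX\,dw_l$. It is (mean-square) \emph{stable} if
$\E|X(t)|^2\to0$ for every initial state. Its \emph{Lyapunov operator} is
\[
\cL(Z)=ZA_0+A_0^\top Z+\sum_{l=1}^rA_l^\top ZA_l,\qquad Z=Z^\top .
\]
The \emph{closed loop} of a gain $F\in\mathbb R^{m\times n}$ is
$(A+BF,C_1+D_1F,\dots,C_r+D_rF)$. Its Lyapunov operator is denoted by $\cL_F$,
and $\cK$ is the set of gains with a stable closed loop.
\end{definition}

We recall Lyapunov's criterion with its proof.

\begin{lemma}\label{lem:lyap}
A system is stable if and only if $\cL(U)\prec0$ for some $U\succ0$. In that
case $\cL$ is invertible, and $\cL(Z)\preceq0$ implies $Z\succeq0$.
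\end{lemma}

\begin{proof}
It\^o's formula gives $\E\,Z\qf{X(t)}=(e^{t\cL}Z)\qf{x}$ when $X(0)=x$. Thus
$e^{t\cL}$ preserves the order. If the system is stable, then $e^{t\cL}\to0$, so
$-\cL^{-1}=\int_0^\infty e^{t\cL}dt$ exists and preserves the order, and we may
take $U=-\cL^{-1}(I)\succ0$. Conversely, if $U\succ0$ and $\cL(U)\prec0$, then
$\cL(U)\preceq-cU$ for some $c>0$, and $\E\,U\qf{X(t)}\le e^{-ct}U\qf{x}$.
\end{proof}

For $P\in\mathbb S^n$, the It\^o drift of $P\qf{X}$ along \eqref{eq:sde} is
\[
\cD_P(x,u)=2x^\top P(Ax+Bu)+\sum_{l=1}^rP\qf{C_lx+D_lu}.
\]
Adding the running cost gives the quadratic form
$h_P(x,u)=Q(P)\qf{x}+2u^\top S(P)x+R(P)\qf{u}$, where
\begin{gather*}
Q(P)=Q+PA+A^\top P+\sum_lC_l^\top PC_l,\\
S(P)=S+B^\top P+\sum_lD_l^\top PC_l,\qquad R(P)=R+\sum_lD_l^\top PD_l .
\end{gather*}
Let $H(P,F)\in\mathbb S^n$ be the matrix of the form $x\mapsto h_P(x,Fx)$, and
put $T(P,F)=S(P)+R(P)F$. Directly from the definitions,
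\begin{gather}
h_Y-h_P=\cD_{Y-P},\qquad H(Y,F)-H(P,F)=\cL_F(Y-P),\label{eq:affine}\\
h_P(x,Fx+v)=H(P,F)\qf{x}+2v^\top T(P,F)x+R(P)\qf{v}.\label{eq:expand}
\end{gather}
When $R(P)$ is invertible, put $K(P)=-R(P)^{-1}S(P)$ and
$G(P)=Q(P)-R(P)^{-1}\qf{S(P)}$. Completing the square gives
\begin{equation}\label{eq:square}
h_P(x,u)=G(P)\qf{x}+R(P)\qf{u-K(P)x}.
\end{equation}

\begin{definition}
A matrix $P\in\mathbb S^n$ with $R(P)$ invertible solves the GTARE if
\begin{equation}\label{eq:gtare}
G(P)=0,\qquad R_{11}(P)\preceq0,\qquad R_{22}(P)\succeq0 .
\end{equation}
It is a \emph{stabilizing solution} if also $K(P)\in\cK$. (The range condition
listed in \cite{WangRL} holds automatically because $R(P)$ is invertible.)
\end{definition}

For $L\in\mathbb R^{m_2\times n}$, put $\bar L=K_2(0)+L$ and
$F_L=(K_1(0);\bar L)$. When Player 2 uses $u_2=\bar LX$, the Riccati equation of
Player 1 is
\begin{equation}\label{eq:areL}
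H(P,F_L)-R_{11}(P)^{-1}\qf{T_1(P,F_L)}=0 .
\end{equation}
This is equation (5) of \cite{WangRL}. As there, we call $L$ admissible, and
write $L\in\cA$, if $F_L\in\cK$ and \eqref{eq:areL} has a solution $\tilde P$
with $R_{11}(\tilde P)\prec0$ that is stabilizing, meaning
\[
\tilde F:=F_L-\bigl(R_{11}(\tilde P)^{-1}T_1(\tilde P,F_L);\,0\bigr)\in\cK .
\]
In that case, completing the square in \eqref{eq:expand} with $F=F_L$ and
$v_2=0$ gives
\begin{equation}\label{eq:upper}
h_{\tilde P}(x,u)=R_{11}(\tilde P)\qf{u_1-\tilde F_1x}\le0
\qquad\text{whenever }u_2=\bar Lx .
\end{equation}

The hypotheses of \cite[Theorem 4.2]{WangRL} are the following.
\begin{itemize}
\item[(H1)] $R_{22}\succ0$ and $L\in\cA$.
\item[(H2)] (Stochastic detectability.) There are matrices $E_0,\dots,E_r$ and
$\Theta$ such that $G(0)=\sum_{l=0}^rE_l^\top E_l$ and the system
\[
\bigl(A+BK(0)+\Theta E_0,\ C_1+D_1K(0)+\Theta E_1,\ \dots,\
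C_r+D_rK(0)+\Theta E_r\bigr)
\]
is stable.
\end{itemize}

\section{Reinforcement Learning}\label{sec:RL}

\subsection{Nested Iteration}

The four algorithms are those of \cite{WangRL}, with the same numbers. Given
$P^{(k)}$, write $K^{(k)}=K(P^{(k)})$ and
\[
N^{(k)}(Z)=B^\top Z+\sum_lD_l^\top Z\,(C_l+D_lK^{(k)}),\qquad
\Gamma(Z)=\sum_lD_l^\top ZD_l .
\]
Since $T(P^{(k)},K^{(k)})=0$, we have
\begin{equation}\label{eq:N}
T(P^{(k)}+Z,K^{(k)})=N^{(k)}(Z),\qquad R(P^{(k)}+Z)=R(P^{(k)})+\Gamma(Z).
\end{equation}

\begin{algorithm}[H]
\caption{Nested Iteration}
Set $P^{(0)}=0$ and $M_{(0)}=G(0)$. For $k=0,1,\dots$ do the following.
\begin{enumerate}
\item Restart from $K_2^{(k,0)}=\bar L-K_2^{(k)}$.
\item For $j=0,1,\dots$, put $F^{(k,j)}=K^{(k)}+(0;K_2^{(k,j)})$ and
$W^{(k,j)}=M_{(k)}+R_{22}(P^{(k)})\qf{K_2^{(k,j)}}$.

\textbf{Policy evaluation.} Let $Z=Z^{(k,j+1)}$ solve
\begin{equation}\label{eq:eval}
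\cL_{F^{(k,j)}}(Z)+W^{(k,j)}=0 .
\end{equation}
\textbf{Policy improvement.} With this $Z$, set
\begin{equation}\label{eq:improve}
K_2^{(k,j+1)}=-\bigl(R_{22}(P^{(k)})+\Gamma_{22}(Z)\bigr)^{-1}N_2^{(k)}(Z).
\end{equation}
\item Put $Z^{(k,*)}=\lim_jZ^{(k,j)}$ and $P^{(k+1)}=P^{(k)}+Z^{(k,*)}$. With
$N=N^{(k)}(Z^{(k,*)})$ and $R'=R(P^{(k+1)})$, set
\begin{equation}\label{eq:M}
M_{(k+1)}=-(R'^{\sharp})^{-1}\qf{N_1-R'_{12}(R'_{22})^{-1}N_2}.
\end{equation}
\end{enumerate}
\end{algorithm}

The RL algorithms replace \eqref{eq:eval} by a regression. The data are finitely
many square-integrable solutions $(X,u)$ of \eqref{eq:sde} on intervals
$[t_i,t_{i+1}]$. For $Z\in\mathbb S^n$ and a quadratic form $q(x,u)$, define
vectors $\delta(Z)$ and $\cI(q)$ by
\[
\delta(Z)_i=\E\bigl[Z\qf{X(t_{i+1})}-Z\qf{X(t_i)}\bigm|\mathcal F_{t_i}\bigr],
\qquad
\cI(q)_i=\E\Bigl[\int_{t_i}^{t_{i+1}}q(X,u)\,ds\Bigm|\mathcal F_{t_i}\Bigr],
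\]
where $(\mathcal F_t)$ is the underlying filtration. By It\^o's formula and
linearity, almost surely
\begin{equation}\label{eq:ito}
\delta(Z)=\cI(\cD_Z)\qquad\text{for all }Z\in\mathbb S^n .
\end{equation}
At step $(k,j)$, put $v=u-K^{(k)}x$ and $J=(0;K_2^{(k,j)})$. The regression is
the linear equation
\begin{equation}\label{eq:reg}
\begin{gathered}
\delta(Z)-\cI(q_{\hat N,\hat\Gamma})=-\cI\bigl(W^{(k,j)}\qf{x}\bigr),\\
q_{\hat N,\hat\Gamma}:=2(v-Jx)^\top\hat Nx+\hat\Gamma\qf{v}-\hat\Gamma\qf{Jx},
\end{gathered}
\end{equation}
in $Z\in\mathbb S^n$, $\hat N\in\mathbb R^{m\times n}$ and
$\hat\Gamma\in\mathbb S^m$. It is solved by least squares. The equations in
Lemmas 3.2, 3.4 and 3.7 of \cite{WangRL} are the vectorized forms of
\eqref{eq:reg} in the three cases below, with $\hat N_i$ and $\hat\Gamma_{ij}$
denoted there by $S_i$ and $D_{ij}$. The cases differ in the subspace
$V\subseteq\mathbb R^{n+m}$ that contains the data. We write
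$d(s)=s(s+1)/2$.

\subsection{On-Policy Semi-Model-Based Reinforcement Learning}

Algorithm 2 collects data with $u=F^{(k,j)}X$ at every step, so
$V=\{v=Jx\}$. The form $q_{\hat N,\hat\Gamma}$ vanishes on $V$, and the only
unknown is $Z$. The other steps are those of Algorithm 1. The rank condition is
that the linear map $\delta$ has rank $d(n)$.

\subsection{Off-Policy Semi-Model-Based Reinforcement Learning}

Algorithm 3 collects data once for each $k$, with $u_1=K_1^{(k)}X$ and an
exploring control $u_2$, so $V=\{v_1=0\}$. The unknowns are $Z$, $\hat N_2$ and
$\hat\Gamma_{22}$. The last two replace $N_2^{(k)}(Z)$ and $\Gamma_{22}(Z)$ in
\eqref{eq:improve}. The rank condition is that the vectors $\cI(q)$, for the
quadratic monomials $q$ in $(x,v_2)$, span a space of dimension $d(n+m_2)$.

\subsection{Model-Free Reinforcement Learning}

Algorithm 4 uses one batch of data in which both players explore, so
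$V=\mathbb R^{n+m}$. All of $Z,\hat N,\hat\Gamma$ are unknown, and policy
improvement is as in Algorithm 3. The outer step takes the limits $N$ and
$\Gamma$ of the fitted $\hat N$ and $\hat\Gamma$. It uses them in \eqref{eq:M}
and in the recursions
\begin{equation}\label{eq:freeupdate}
R'=R(P^{(k)})+\Gamma,\qquad K^{(k+1)}=K^{(k)}-(R')^{-1}N .
\end{equation}
The rank condition is that the range of $\delta$ and the vectors $\cI(q)$, for
the quadratic monomials $q$ containing an input coordinate, together span a
space of dimension $d(n+m)$.

\begin{lemma}\label{lem:data}
Suppose that $F^{(k,j)}\in\cK$. For each of Algorithms 2--4, under its rank
condition, \eqref{eq:reg} has exactly one solution. In it, $Z$ solves
\eqref{eq:eval}, and the unknown blocks of $\hat N,\hat\Gamma$ equal those of
$N^{(k)}(Z),\Gamma(Z)$.
\end{lemma}

\begin{proof}
The vector $\cI(q)$ depends only on $q|_V$, and the quadratic forms on $V$ make
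up a space of dimension $d(\dim V)$. By \eqref{eq:ito}, each rank condition
provides that many independent vectors in the range of $\cI$. Hence $\cI(q)=0$
if and only if $q|_V=0$.

We have $\cD_Z=\cL_{K^{(k)}}(Z)\qf{x}+2v^\top N^{(k)}(Z)x+\Gamma(Z)\qf{v}$.
Subtracting the value at $v=Jx$ gives
$\cD_Z-\cL_{F^{(k,j)}}(Z)\qf{x}=q_{N^{(k)}(Z),\Gamma(Z)}$. By \eqref{eq:ito},
equation \eqref{eq:reg} is therefore equivalent to
\[
\bigl(\cL_{F^{(k,j)}}(Z)+W^{(k,j)}\bigr)\qf{x}
+q_{N^{(k)}(Z)-\hat N,\ \Gamma(Z)-\hat\Gamma}=0\quad\text{on }V .
\]
The stated values satisfy this identity. Conversely, setting $v=Jx$ gives
\eqref{eq:eval}, which has a unique solution by Lemma~\ref{lem:lyap}. Setting
$x=0$ identifies the unknown blocks of $\hat\Gamma$. What remains is
$(v-Jx)^\top(N^{(k)}(Z)-\hat N)x=0$ on $V$, which identifies those of $\hat N$.
\end{proof}

In particular, the regression matrix has full column rank, and least squares
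returns this solution.

\begin{remark}\label{rem:reading}
As in the convergence analysis of \cite{WangRL}, expectations are exact and
stopping tolerances are replaced by limits. We correct the following misprints
in that paper.
\begin{enumerate}
\item Our restart gain is the one used in the proof of
\cite[Theorem 4.2]{WangRL}. The pseudocode there has $K_2^{(k-1)}$ in place of
$K_2^{(k)}$, and its offset $K_2^{(0)}$ varies between the four listings.
\item That proof identifies item $a_k$ with the stability of the next restart,
which is what we prove. The printed item has $K_2(P^{(k+1)})$ in its second
block, where this meaning requires $K_2(P^{(k)})$.
\item In Algorithms 3 and 4 we measure the inputs as their regression equations
require; the listings have other feedback offsets. In Algorithm 4 we form the
Schur complement from $R(P^{(k+1)})$, as the other three listings do.
\end{enumerate}
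Example~\ref{ex} shows that the theorem is false without the first correction,
and also without the second.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

We say that a matrix $M\succeq0$ \emph{detects} a system $(A_0,\dots,A_r)$ if
there is a stable system $(\hat A_0,\dots,\hat A_r)$ with
\[
A_lx=\hat A_lx\qquad\text{for all }x\in\ker M,\quad 0\le l\le r .
\]
It detects a gain if it detects the closed loop of that gain. Under (H2), $G(0)$
detects $K(0)$, because every $E_l$ vanishes on $\ker G(0)$.

\begin{lemma}\label{lem:test}
Suppose that $M\succeq0$ detects a system with Lyapunov operator $\cL$, and that
$\cL(Y)+M\preceq0$ for some $Y\succeq0$. Then the system is stable.
\end{lemma}

\begin{proof}
Let $\hat\cL$ be the operator of the stable system in the definition, and choose
$U\succ0$ with $\hat\cL(U)\prec0$. For nonzero $x\in\ker M$ we have
$\cL(U)\qf{x}=\hat\cL(U)\qf{x}<0$. So the sets
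$\{x:\cL(U)\qf{x}<tM\qf{x}\}$, $t>0$, cover the unit sphere. They are open and
increase with $t$, so one of them contains the sphere. For that $t$,
\[
\cL(U+tY)\preceq\cL(U)-tM\prec0,\qquad U+tY\succ0,
\]
and Lemma~\ref{lem:lyap} applies.
\end{proof}

A limit of stabilizing gains need not be stabilizing. The next lemma settles
this point for the outer loop.

\begin{lemma}\label{lem:split}
Assume \textup{(H1)} and \textup{(H2)}. Then $\tilde P\succeq0$. If
$0\preceq P\preceq\tilde P$, then
\begin{equation}\label{eq:signs}
R_{11}(P)\prec0,\qquad R_{22}(P)\succ0,\qquad R(P)^\sharp\prec0,
\end{equation}
so $R(P)$ is invertible. If in addition $G(P)=0$, then $K(P)\in\cK$.
\end{lemma}

\begin{proof}
By \eqref{eq:square}, $H(0,F_L)=G(0)+R_{22}\qf{L}\succeq0$, and by
\eqref{eq:upper}, $H(\tilde P,F_L)\preceq0$. Hence
$\cL_{F_L}(\tilde P)\preceq0$, and $\tilde P\succeq0$ by Lemma~\ref{lem:lyap}.
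The inequalities $R\preceq R(P)\preceq R(\tilde P)$ give the first two signs in
\eqref{eq:signs}, and these give the third.

Now let $G(P)=0$ and $K=K(P)$. Take two copies of \eqref{eq:sde} driven by the
same Brownian motions, with states $y,z$ and controls $a,b$. Define $a$ and $b$
as linear functions of $(y,z)$ by
\[
a_2=\bar Ly,\qquad b_1=K_1(0)z,\qquad a+b=Ky+Kz .
\]
This is a system on $\mathbb R^{2n}$, and $y+z$ follows the closed loop of $K$.
It suffices to show that this system is stable.

Since $a-Ky=-(b-Kz)$ and $G(P)=0$, identity \eqref{eq:square} gives
$h_P(y,a)=h_P(z,b)$. By \eqref{eq:affine}, the drift of the nonnegative form
\[
(\tilde P-P)\qf{y}+P\qf{z}
\]
is therefore
\begin{align*}
&h_{\tilde P}(y,a)-h_P(y,a)+h_P(z,b)-h_0(z,b)
=h_{\tilde P}(y,a)-h_0(z,b)\\
&\qquad=R_{11}(\tilde P)\qf{a_1-\tilde F_1y}-G(0)\qf{z}
-R_{22}\qf{b_2-K_2(0)z},
\end{align*}
where the last equality uses \eqref{eq:upper} and \eqref{eq:square}. All three
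terms are nonpositive. Write their sum as $-M\qf{(y;z)}$ with $M\succeq0$. On
$\ker M$ we have $a=\tilde Fy$, $b=K(0)z$, and $E_lz=0$ for all $l$. There the
coefficients of our system agree with those of the direct sum of two stable
systems: the closed loop of $\tilde F$ and the system in (H2). So $M$ detects
our system, which is stable by Lemma~\ref{lem:test}.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.2]{WangRL}, read as in
Remark~\ref{rem:reading}}]\label{thm:main}
Assume \textup{(H1)} and \textup{(H2)}.

\textup{(i)} Algorithm 1 is well defined. Each of Algorithms 2--4 generates the
same $P^{(k)}$, $Z^{(k,j)}$ and $K_2^{(k,j)}$, provided that every batch of data
it uses satisfies its rank condition. For every $k\ge0$ the following hold.
\begin{itemize}
\item[$a_k$.]
$K^{(k)}+\bigl(K_1^{(k+1)}-K_1^{(k)};\ L-K_2^{(k)}+K_2^{(0)}\bigr)
=(K_1^{(k+1)};\bar L)\in\cK$.
\item[$b_k$.] $0\preceq Z^{(k,j+1)}\preceq Z^{(k,j)}$ for $j\ge1$. The limits
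$Z^{(k,*)}=\lim_jZ^{(k,j)}$ and $K_2^{(k,*)}=\lim_jK_2^{(k,j)}$ exist. All the
gains $F^{(k,j)}$, and their limit $K^{(k)}+(0;K_2^{(k,*)})$, belong to $\cK$.
\end{itemize}

\textup{(ii)} The matrices $P^{(k)}$ increase to a limit $P^*$, which is the
unique stabilizing solution of the GTARE \eqref{eq:gtare}.
\end{theorem}

\begin{proof}
We show by induction on $k$ that
\begin{equation}\label{eq:inv}
0\preceq P^{(k)}\preceq\tilde P,\qquad M_{(k)}=G(P^{(k)})\succeq0,\qquad
M_{(k)}\text{ detects }K^{(k)} .
\end{equation}
For $k=0$ this follows from (H2) and Lemma~\ref{lem:split}. Assume it for some
$k$, and write $P=P^{(k)}$ and $K=K^{(k)}$.

\emph{Step 1: the inner loop.} Let $F$ be a gain with $F_1=K_1$. By
\eqref{eq:square},
\begin{equation}\label{eq:W}
H(P,F)=M_{(k)}+R_{22}(P)\qf{F_2-K_2}\succeq0 .
\end{equation}
On the kernel of this matrix we have $M_{(k)}x=0$ and $Fx=Kx$, so it detects
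$F$. Consequently
\begin{equation}\label{eq:step}
Y\succeq P,\ \ H(Y,F)\preceq0
\quad\Longrightarrow\quad
\begin{cases}
F\in\cK,\\
H(Y',F)=0\text{ has a unique solution }Y',\\
P\preceq Y'\preceq Y .
\end{cases}
\end{equation}
Indeed, $\cL_F(Y-P)+H(P,F)=H(Y,F)\preceq0$, so $F\in\cK$ by
Lemma~\ref{lem:test}. The rest follows from Lemma~\ref{lem:lyap}, since the
equation for $Y'$ can be written both as $\cL_F(Y'-P)=-H(P,F)$ and as
$\cL_F(Y-Y')=H(Y,F)$.

Put $F^j=F^{(k,j)}$, $Y^0=\tilde P$, and $Y^j=P+Z^{(k,j)}$ for $j\ge1$. By
\eqref{eq:W}, \eqref{eq:affine} and \eqref{eq:N}, the steps \eqref{eq:eval} and
\eqref{eq:improve} read
\begin{equation}\label{eq:PI}
H(Y^{j+1},F^j)=0,\qquad T_2(Y^{j+1},F^{j+1})=0 .
\end{equation}
Since $F^0=(K_1;\bar L)$, the pair $(Y^0,F^0)$ satisfies the premise of
\eqref{eq:step} by \eqref{eq:upper}. Suppose that $(Y^j,F^j)$ does. Then
$F^j\in\cK$, and $Y^{j+1}$ is defined with $P\preceq Y^{j+1}\preceq Y^j$. Thus
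$R_{22}(Y^{j+1})\succ0$ and $F^{j+1}$ is defined. Expanding the first equation
of \eqref{eq:PI} about $F^{j+1}$ by \eqref{eq:expand}, and using the second, we
get
\[
H(Y^{j+1},F^{j+1})=-R_{22}(Y^{j+1})\qf{F_2^j-F_2^{j+1}}\preceq0 .
\]
So the premise holds for every $j$.

The $Y^j$ therefore decrease to a limit $P'=P^{(k+1)}$ with
$P\preceq P'\preceq\tilde P$. By \eqref{eq:improve}, the $F^j$ converge to a
gain $F'$ with $F'_1=K_1$. Passing to the limit in \eqref{eq:PI} gives
\begin{equation}\label{eq:innerlimit}
H(P',F')=0,\qquad T_2(P',F')=0,
\end{equation}
and $F'\in\cK$ by \eqref{eq:step}. This proves $b_k$.

\emph{Step 2: the outer update.} Put $R'=R(P')$, $K'=K(P')$ and $\Delta=F'-K'$.
Since $T(P',F')=R'\Delta$, the second equation of \eqref{eq:innerlimit} says
that $\Delta_2=-(R'_{22})^{-1}R'_{21}\Delta_1$. The first equation, with
\eqref{eq:square} and \eqref{eq:signs}, then gives
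\begin{equation}\label{eq:residual}
G(P')=-R'\qf{\Delta}=-R'^{\sharp}\qf{\Delta_1}\succeq0,\qquad
\Delta_1=K_1-K'_1 .
\end{equation}
On $\ker G(P')$ we have $\Delta_1x=0$, hence $\Delta x=0$ and $K'x=F'x$. As
$F'\in\cK$, the matrix $G(P')$ detects $K'$. Finally, the matrix $N$ in
\eqref{eq:M} equals $T(P',K)=R'(K-K')$ by \eqref{eq:N}. Therefore
$N_1-R'_{12}(R'_{22})^{-1}N_2=R'^{\sharp}\Delta_1$, and $M_{(k+1)}=G(P')$. This
completes the induction. Item $a_k$ says that $F^{(k+1,0)}\in\cK$, which is part
of $b_{k+1}$.

\emph{Step 3: the RL algorithms.} Every $F^{(k,j)}$ lies in $\cK$. By
Lemma~\ref{lem:data}, each of Algorithms 2--4 thus reproduces, step by step, the
evaluations and improvements of Algorithm 1. In Algorithm 4 the fitted matrices
converge to $N^{(k)}(Z^{(k,*)})$ and $\Gamma(Z^{(k,*)})$, so
\eqref{eq:freeupdate} returns $R(P^{(k+1)})$ and $K(P^{(k+1)})$ by \eqref{eq:N}.
The outer steps agree as well, and (i) is proved.

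\emph{Step 4: the limit.} The $P^{(k)}$ increase and are bounded by $\tilde P$,
so they have a limit $P^*$ with $0\preceq P^*\preceq\tilde P$. By
\eqref{eq:signs}, the maps $K(\cdot)$, $G(\cdot)$ and $R(\cdot)^\sharp$ are
continuous at $P^*$. Hence $K_1^{(k)}-K_1^{(k+1)}\to0$, and \eqref{eq:residual}
gives $G(P^*)=0$. By Lemma~\ref{lem:split}, $P^*$ is a stabilizing solution.

For uniqueness, let $P$ be any stabilizing solution. Let $X$ and $X^*$ follow
the closed loops of $K(P)$ and $K(P^*)$ from the same state $x$, with the same
noise. By \eqref{eq:square}, the symmetric bilinear forms of $h_P$ and $h_{P^*}$
both vanish on the pair of vectors $(X,K(P)X)$, $(X^*,K(P^*)X^*)$. By
\eqref{eq:affine}, their difference on this pair is the It\^o drift of
$X^\top(P-P^*)X^*$. Thus
\[
(P-P^*)\qf{x}=\E\bigl[X(t)^\top(P-P^*)X^*(t)\bigr]\longrightarrow0
\qquad(t\to\infty),
\]
and $P=P^*$.
\end{proof}

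\section{Example}\label{sec:example}

We close with an exact computation that justifies the first two corrections in
Remark~\ref{rem:reading}.

\begin{example}\label{ex}
Let $n=m_1=m_2=r=1$, with
\[
dX=u_2\,dt+u_2\,dw_1,\qquad Q=\tfrac12,\qquad S=0,\qquad
R=\operatorname{diag}(-1,1).
\]
Then $\cL_F(Z)=F_2(2+F_2)Z$, so $F\in\cK$ exactly when $-2<F_2<0$. We have
$K(0)=0$ and $T_1(P,F_L)=0$. Thus \eqref{eq:areL} is linear, $\tilde F=F_L$, and
$\cA=(-2,0)$. Hypothesis (H2) holds with $E_0=1/\sqrt2$, $E_1=0$ and
$\Theta=-1$. Moreover,
\[
K(P)=\Bigl(0;\,-\frac{P}{1+P}\Bigr),\qquad G(P)=\frac12-\frac{P^2}{1+P}.
\]
Since $K_1(\cdot)=0$, equation \eqref{eq:residual} gives $G(P^{(1)})=0$. As
$P^{(1)}\ge0$, we get $P^{(1)}=1$ and $K_2^{(1)}=-\frac12$ for every $L\in\cA$.

Take $L=-\frac32$. The restart printed in Algorithm 1 of \cite{WangRL} is
$K_2^{(1,0)}=L$, which gives $F_2^{(1,0)}=-2$. Equation \eqref{eq:eval} becomes
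$0\cdot Z+\frac92=0$ and has no solution.

Take $L=-\frac12$. The printed item $a_0$ asserts that the gain
$(0;L-K_2^{(1)})=(0;0)$ belongs to $\cK$, which is false.

With the corrected indices, the gain in both cases is $(0;L)\in\cK$, as
Theorem~\ref{thm:main} states.
\end{example}

\end{document}
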